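# Secret-Key Limits of Covert Block-Activity Transmission with Displacement Signaling: Square-Root, Power-Law, and Keyless Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian and Qian showed that $O(\sqrt n)$ secret bits suffice to send $\Theta(\sqrt n/\log n)$ covert nats over a thermal-loss bosonic channel as a pattern of locally detected active blocks. They asked for the minimum key order. We study this question for an isotropic Gaussian receiver and for encoders that, given the key, displace each mode along one quadrature. Private randomness is unlimited, and Willie may make any measurement on the lost light. Let $\kappa$ and $\omega$ be the relative entropies per transmitted photon at Bob and at Willie. If $\kappa\le\omega$, or if the payload is close to its maximum, a key of order $\sqrt n$ is necessary, and we find its exact constant. If $\kappa>\omega$, a sufficiently small payload constant requires no key. Between these regimes lies an interval on which the minimum key length is $n^{\alpha+o(1)}$, with an explicit exponent that varies continuously with the payload. For $\omega<\kappa\le9\omega$, we determine this regime completely, and $\alpha$ takes every value in $(0,1/2)$. When Bob's advantage is large enough, the exact constant and part of the power-law regime also hold without the single-quadrature restriction. The converses rest on a dimension-free comparison between displaced thermal states and a classical Gaussian channel.

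**Index Terms:** Bosonic channels, covert communication, block-activity coding, secret-key length, soft covering.

## I. Introduction

A covert link often consumes a secret key, which hides from the warden Willie the waveforms that the receiver Bob is looking for. Over thermal-loss bosonic channels, $n$ uses carry on the order of $\sqrt n$ covert nats [2], [3]. Qian and Qian [1] considered messages written as patterns of at most $K$ active blocks among $N$, with each block decided separately. They obtained the payload law $\Theta(\sqrt n/\log n)$ and attained it with $O(\sqrt n)$ key bits. That key is longer than the message by a logarithmic factor. This paper asks how far it can be shortened.

Replacing key by encoder randomness is a familiar idea. Che, Bakshi, and Jaggi [4] and Bloch [5] showed that a receiver with the better channel needs no key. Key requirements have since been studied for classical–quantum channels [6], with secrecy [7], and with random slot selection [8]. These works decode one long codeword and measure the key on the $\sqrt n$ scale. In the block-activity problem, each decision rests on only $\Theta(\log n)$ photons. Quantities that are exponentially small in the block energy are therefore only polynomially small in $n$, and they accumulate over the blocks.

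Suppose that covertness allows $u\log K$ photons per active block. The payload constant is then proportional to $1/u$. Let Alice choose privately among $K^{R}$ waveforms in each active block. Bob can search through them reliably if $R<\kappa u-2\sqrt{\kappa u}$. If $R<\omega u$, a warden holding the key would gain order $\log K$ nats per block. If $R>\omega u$, he would gain only a negative power of $K$. In both cases the key has to pay for the sum of these gains.

We prove that this accounting is sharp, once time sharing is included. There are explicit thresholds $u_0<u_1$ such that, for single-quadrature displacement codes and an isotropic Gaussian receiver, the minimum key length satisfies

$$
\ell^*=(F(u)+o(1))K\log K=\Theta(\sqrt n),\qquad u_0<u<u_1. \tag{1}
$$

Here $F$ is an explicit affine function, and $u_1=\infty$ exactly when $\kappa\le\omega$. No reliable covert code exists for $u<u_0$. If $\omega<\kappa\le9\omega$, there is a further threshold $u_2$ such that

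$$
\ell^*=n^{(1-\mathcal E(u))/2+o(1)},\qquad u_1<u<u_2, \tag{2}
$$

where $\mathcal E$ increases continuously from $0$ to $1$. Beyond $u_2$, a key of length $O(\log n)$ suffices, and for large $u$ no key is needed.

The main difficulty is the converse. Bob does not have to decode Alice's private choice, which need not come from a finite codebook. Fano's inequality therefore does not limit the randomness that confuses Willie. We instead use Bob's two error probabilities to constrain an auxiliary Gaussian channel at every signal-to-noise ratio. We then transfer that constraint to Willie's quantum state.

Several ingredients have precedents. The exponent in (2) has the Rényi form known from soft covering [9]–[11]. Quantum soft-covering exponents appear in [12], [13], and our use of Schatten norms follows Cheng and Gao [12]. The auxiliary channel is analyzed through Duncan's identity [17] and the drift representation of relative entropy [18]. The quantum comparison uses entropy derivatives of the type studied in [14] and the quadratic forms of [15]. A closely related thermal-balance identity occurs in [16]. The final reduction of shared randomness uses Ahlswede's elimination technique [19].

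There are four theorems. Theorem 1 compares Willie's state with a classical Gaussian output. Theorem 2 lower-bounds the leakage of one reliably detected block. Theorem 3 constructs codes with short keys, and Theorem 4 gives the converse. Corollary 1 combines them into (1) and (2).

The scope is as follows. We retain the equal blocks, full weight-constrained codebook, block-local decisions, and lost-light warden of [1]. Single-quadrature codes include every displacement code without private randomness, and hence the finite-key code of [1]. The converses extend to all displacement codes only under the conditions of Theorem 4(d). For $\kappa>9\omega$, the bounds on the exponent match near $u_1$ but may differ farther out.

Section II gives the model. Sections III and IV treat one block, and Section V derives the key limits. Section VI evaluates them, and Section VII concludes. The longer proofs are in the appendices.

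## II. Operational Model

Logarithms are natural, and key lengths are in nats. Throughout, $\Lambda=\log K$ and $K\to\infty$.

### A. Thermal-loss channel and Gaussian receiver

Alice signals by displacing her innocent thermal input by $x\in\mathbb C^d$. Let $\eta\in(0,1)$ be the transmissivity and $a_W=1-\eta$. Let $\bar n_W>0$ be Willie's background photon number. Write $\tau_{\bar n}$ for the thermal state of mean $\bar n$, and $T$ for the tensor power of $\tau_{\bar n_W}$ on the modes under discussion. With $\mathsf D$ the displacement operator, Willie receives

$$
\rho_x=\mathsf D(\sqrt{a_W}\,x)\,T\,\mathsf D(\sqrt{a_W}\,x)^\dagger .
$$

Define

$$
r=\frac{\bar n_W}{\bar n_W+1},\qquad \beta=\log\frac1r,\qquad \omega=a_W\beta,\qquad c_W=\frac{a_W^2}{2\bar n_W(\bar n_W+1)}.
$$

Then $D(\rho_x\|T)=\omega|x|^2$. The thermal cost $g(E)=D(\tau_{\bar n_W+a_WE}\|\tau_{\bar n_W})$ is increasing and equals $c_WE^2+O(E^3)$ [1, Lemma 1].

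Identify $\mathbb C^d$ with $\mathbb R^{2d}$. After whitening, the isotropic Gaussian receiver of [1] outputs

$$
Y=\sqrt{2\kappa}\,x+Z,\qquad Z\sim\mathcal N(0,I_{2d}). \tag{3}
$$

Heterodyne detection has this form. Key-controlled homodyne detection [1, Appendix C] returns one real component of (3) per mode, with its own value of $\kappa$. Our converses apply to it a fortiori, and our constructions use only that component.

### B. Finite-key block-activity codes

Fix $\delta>0$, $\varrho\ge2$, $\lambda\ge0$, and $A>0$. As in [1, Theorem 7], let

$$
N=\lceil\varrho K\rceil,\quad L=\lceil AK\Lambda^2\rceil,\quad L_{\rm start}\le\lambda L,\quad B=L+L_{\rm start},\quad n=NB .
$$

A message $m$ is any one of the $M$ binary patterns of length $N$ and weight at most $K$. Each active block contains an active segment of $L$ modes, whose onset in $\{0,\dots,L_{\rm start}\}$ is unknown to Bob.

A *displacement code* has a finite key $S$, independent of the message. Given the key, the message, and the onset vector $\boldsymbol\nu$, Alice draws a displacement supported on the active segments. Its law is arbitrary and may correlate different blocks. Bob declares block $b$ active when its observation lies in a set $\mathcal A_{b,S}$.

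A random vector is *single-quadrature* if each coordinate lies on a fixed line through the origin of $\mathbb C$. A code is single-quadrature if its displacement has this property given $(S,m,\boldsymbol\nu)$. The lines may thus depend on the key.

A sequence of codes is *good* if, for all large $K$,

$$
\max_{m,\boldsymbol\nu}D(\rho_{W|m,\boldsymbol\nu}\|T)\le\delta,
$$

and if its error probability, maximized over $(m,\boldsymbol\nu)$, tends to zero. Willie's state and Bob's error are averaged over the key and the private randomness. Our constructions use uniform keys of length $\ell_K$, and our converses bound $H(S)$.

It is convenient to replace $A$ by

$$
u=\sqrt{\delta A/c_W}.
$$

If $L_{\rm start}\sim\lambda L$ and $h_2$ is the binary entropy, Stirling's formula gives

$$
\log M\sim\frac{2h_2(1/\varrho)}{u}\sqrt{\frac{\varrho\delta}{(1+\lambda)c_W}}\;\frac{\sqrt n}{\log n}. \tag{4}
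$$

### C. Thresholds and exponents

Set

$$
R(v)=\kappa v-2\sqrt{\kappa v},\qquad u_0=\frac4\kappa,\qquad
u_1=\begin{cases}4\kappa/(\kappa-\omega)^2,&\kappa>\omega,\\ \infty,&\kappa\le\omega.\end{cases}
$$

The ratio $R(v)/v$ is increasing. It vanishes at $u_0$ and exceeds $\omega$ exactly when $v>u_1$. Define

$$
F(v)=\begin{cases}\dfrac{4\kappa-(\kappa-\omega)^2v}{2\kappa-\omega},&\kappa>\omega,\\[2mm] 4\omega/\kappa,&\kappa\le\omega.\end{cases} \tag{5}
$$

Thus $F$ is affine, $F(u_0)=\omega u_0$, and $F(u_1)=0$ when $u_1$ is finite. For $0\le\theta<1$ and $v\ge u_0$, let

$$
\psi(\theta)=a_W\frac{(1-r)(r^{-\theta}-1)}{1-r^{1-\theta}},\qquad
\mathcal E(v)=\max_{0\le\theta<1}\frac{\theta R(v)-v\psi(\theta)}{1-\theta}. \tag{6}
$$

Let $\mathcal E_{\rm r}(v)$ be the same maximum restricted to $\theta\le1/2$.

The derivative $\psi'(\theta)=\omega(1-r)^2r^{-\theta}/(1-r^{1-\theta})^2$ increases from $\omega$. Hence $\Psi=(1-\theta)\psi'+\psi$ increases from $\omega$ to infinity. The objective in (6) has derivative $(R(v)-v\Psi(\theta))/(1-\theta)^2$. Its maximizer $\theta_v$ is therefore zero for $v\le u_1$ and otherwise solves $v\Psi(\theta_v)=R(v)$. It follows that

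$$
\mathcal E(v)=v[\theta_v\psi'(\theta_v)-\psi(\theta_v)],\qquad\text{and}\qquad \mathcal E(v)=v\psi'(\theta_v)-R(v)\ \text{ if }v>u_1. \tag{7}
$$

Both exponents are continuous, vanish up to $u_1$, and increase strictly to infinity beyond it.

## III. One-Block Leakage Limits

This section bounds what Willie would learn from one block if he held the key. For a random displacement $X$, define

$$
\mathcal D(X)=D(\mathbb E\rho_X\|T),\qquad f_X(t)=D\big(P_{\sqrt{2t}X+Z}\,\big\|\,P_Z\big).
$$

### A. Comparison with a classical Gaussian channel

Let $\omega'=2a_W[(\bar n_W+1)\beta-1]$. This number lies between $\omega$ and $2\omega$.

**Theorem 1 (Dimension-free comparison).** *Let $X$ be a bounded random vector in $\mathbb C^d$. If $X$ is single-quadrature, then*

$$
\mathcal D(X)\ge f_X(\omega). \tag{8}
$$

*In general,*

$$
\mathcal D(X)\ge f_X(\omega')-(\omega'-\omega)\,\mathbb E|X|^2. \tag{9}
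$$

Equivalently, the Holevo information of the ensemble is at most $I(X;\sqrt{2t}X+Z)$, with $t=\omega$ and $t=\omega'$, respectively. Inequality (8) is an equality for deterministic $X$. Homodyne detection by Willie would give only the smaller slope $a_W/(\bar n_W+1/2)$.

*Proof sketch.* We heat the background and amplify the signal at a matching rate. The Holevo information does not decrease along this path, and the high-temperature limit is classical. The full proof is in Appendix A.

### B. What reliable detection forces

Say that a set $\mathcal A$ *detects* $x$ if

$$
\mathbb P(Z\in\mathcal A)\le1/K,\qquad \mathbb P(\sqrt{2\kappa}\,x+Z\notin\mathcal A)\le1/K .
$$

Call $X$ *$v$-admissible* if there is one set $\mathcal A$ such that, almost surely, $\mathcal A$ detects $X$ and $|X|^2\le v\Lambda$. All $o(1)$ terms in this section are uniform in the dimension, the set, and the law of $X$.

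**Lemma 1 (Classical leakage).** *For $v<u_0$ and large $K$, no $v$-admissible vector exists. For fixed $v\ge u_0$ and $t>0$, every $v$-admissible $X$ satisfies*

$$
f_X(t)\ge\big(\min\{1,\,tv-R(v)\}-o(1)\big)\Lambda, \tag{10}
$$

$$
f_X(\omega)\ge(F(v)-o(1))\Lambda. \tag{11}
$$

*Proof sketch.* We build an observation that can be reached from either of Bob's hypotheses by adding a drift. If $f_X$ were too small, both drifts would have low energy, and Bob could neither accept nor reject that observation. See Appendix B-1.

### C. Quantum leakage of a detectable block

**Theorem 2 (One-block converse).** *Fix $v\ge u_0$ and $c>0$.*

*(a) Every $v$-admissible single-quadrature $X$ satisfies $\mathcal D(X)\ge(F(v)-o(1))\Lambda$.*

*(b) Suppose $\mathcal E(v)<1$. If $X$, conditioned on some event of probability at least $c$, is $v$-admissible and single-quadrature, then $\mathcal D(X)\ge K^{-\mathcal E(v)-o(1)}$.*

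*(c) Suppose $\kappa>4\omega'$. Then (a) holds without the single-quadrature hypothesis. So does (b), provided that $v>u_1$ and*

$$
(\omega'-\omega)R(v)+\omega'\mathcal E(v)<\omega. \tag{12}
$$

*Proof.* Part (a) combines (8) and (11).

For the first claim in (c), note that

$$
(R(v)+1)/v=(\sqrt\kappa-v^{-1/2})^2\ge\kappa/4>\omega'.
$$

Hence (9) and (10) give $\mathcal D(X)\ge(\omega v-R(v)-o(1))\Lambda$. The function $\omega v-R(v)$ is concave and agrees with $F$ at $u_0$ and $u_1$, so it dominates $F$ between them. For $v>u_1$ the claim is trivial.

Part (b) and its extension are proved in Appendix B-3. ∎

## IV. Private-Codebook Achievability: Detection and Covering

A block of *type* $(v,R')$, where $v>u_0$ and $0\le R'<R(v)$, is generated as follows. Common randomness supplies independent uniform phases $\phi_t$ and independent uniform signs $c_{j,t}$, for $t\le B$ and $j\le J=\lceil K^{R'}\rceil$. When the block is active, Alice privately chooses a uniform index $j$. On the active segment she sends

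$$
X_t=\sqrt{v\Lambda/L}\;c_{j,t}\,e^{i\phi_t}.
$$

Section V replaces the common randomness by a finite key.

### A. False alarms and missed detections

**Lemma 2 (Detection with unknown index and onset).** *For each fixed type, there is a block-local test whose false-alarm and miss probabilities are $o(1/K)$, uniformly in the phases, signs, index, and onset.*

*Proof.* Since $R(v)+1=(\sqrt{\kappa v}-1)^2$, we can choose $h>R'+1$ and $\xi>0$ with $\sqrt{(1-\xi)\kappa v}-\sqrt h>1$.

Consider the windows of length $L'=\lfloor(1-\xi)L\rfloor$ within the block whose offsets are multiples of $\lfloor\xi L\rfloor$. There are $O(1)$ of them, and every active segment contains one. Bob declares activity if some window $w$ and some index $j$ satisfy

$$
L'^{-1/2}\sum_{t\in w}c_{j,t}\operatorname{Re}(e^{-i\phi_t}Y_t)\ge\sqrt{2h\Lambda}.
$$

In an idle block each statistic is standard normal, so the false-alarm probability is $O(K^{R'-h})$. In an active block one statistic has unit variance and mean $\sqrt{2\kappa v\Lambda L'/L}$. The miss probability is therefore at most $K^{-(\sqrt{(1-\xi)\kappa v}-\sqrt h)^2+o(1)}$. ∎

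### B. Willie's conditional and averaged states

For $p=1/(1-\theta)\in(1,2]$, let $\|O\|_p$ be the Schatten $p$-norm of $T^{-\theta/2}OT^{-\theta/2}$. The sandwiched Rényi divergence is $\widetilde D_p(\rho\|T)=\theta^{-1}\log\|\rho\|_p$. It is additive over tensor products, nondecreasing in $p$, and at least $D(\rho\|T)$, also in infinite dimension [21], [22]. Jensen's inequality then gives, for a random state $\rho$ and $0<s\le p-1$,

$$
\mathbb E\|\rho\|_{1+s}^{1+s}\le\big(\mathbb E\|\rho\|_p^p\big)^{s/(p-1)}. \tag{13}
$$

We also use the Clarkson–McCarthy inequality [20], valid for $1\le p\le2$:

$$
\|O+O'\|_p^p+\|O-O'\|_p^p\le2\|O\|_p^p+2\|O'\|_p^p.
$$

For a fixed operator $O$ and i.i.d. operators $O_1,\dots,O_J$, it implies

$$
\mathbb E\Big\|O+\frac1J\sum_j(O_j-\mathbb EO_j)\Big\|_p^p\le\|O\|_p^p+4J^{1-p}\,\mathbb E\|O_1\|_p^p. \tag{14}
$$

To see this, use Jensen's inequality to replace each $\mathbb EO_j$ by an independent copy $O_j'$. The differences $O_j-O_j'$ are symmetric, so the Clarkson–McCarthy inequality removes them one at a time. Finally, $\mathbb E\|O_1-O_1'\|_p^p\le4\,\mathbb E\|O_1\|_p^p$.

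Let $\widehat\rho$ be Willie's state on an active segment, given the common randomness and averaged over $j$. Let $\sigma_\phi$ be its further average over the signs.

**Lemma 3 (One-block Rényi bounds).**

*(a) For a fixed type $(v,R')$ and $\theta\in(0,1/2]$,*

$$
\|\rho_x\|_p=e^{\psi(\theta)|x|^2},\qquad \log\|\sigma_\phi\|_p\le\frac{\psi(1/2)^2v^2}{AK}, \tag{15}
$$

$$
\mathbb E\|\widehat\rho\|_p^p\le1+O(1/K)+4K^{-[\theta R'-v\psi(\theta)]/(1-\theta)}. \tag{16}
$$

*(b) Suppose the common randomness also selects among finitely many fixed types $(v_i,R_i')$ with fixed probabilities $\pi_i$. Put $\bar v=\sum_i\pi_iv_i$. Then, uniformly in $s\in(0,1]$,*

$$
\widetilde D_{1+s}(\mathbb E\widehat\rho\,\|T)\le(1+s)\Big(\frac{\bar v^2}{u^2}+o(1)\Big)\frac\delta K. \tag{17}
$$

*Proof sketch.* Normal ordering gives (15), and (14) then gives (16). The fully averaged state is diagonal in the Fock basis, which reduces (17) to a moment calculation. Appendix C contains both arguments.

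## V. End-to-End Secret-Key Limits

### A. From common randomness to a finite key

Generate the $N$ blocks independently as in Lemma 3(b). One short key will select the randomness of all blocks jointly.

**Lemma 4 (Key compression).** *Suppose $\bar v<u$. Let $s$ be either $\Lambda^{-2}$ or a constant in $(0,1]$ with $(1+s)\bar v^2<u^2$. There is a good single-quadrature sequence with*

$$
\ell_K\le\ell_0+O(\Lambda/s),\qquad \ell_0:=\frac Ks\log\mathbb E\|\widehat\rho\|_{1+s}^{1+s}.
$$

*Proof.* By Lemma 2, the error probability is $o(1)$ for every realization of the common randomness. Only covertness remains.

Fix $(m,\boldsymbol\nu)$, and let $\rho$ be Willie's full state given the common randomness. By independence of the blocks and (17), there is a constant $\delta'<\delta$ such that, for large $K$,

$$
\|\mathbb E\rho\|_{1+s}^{1+s}\le e^{s\delta'},\qquad \mathbb E\|\rho\|_{1+s}^{1+s}\le e^{s\ell_0}.
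$$

Draw a batch of $\lceil e^{\ell_0+\Lambda/s}\rceil$ independent realizations, and let $\widetilde\rho$ be the average of their states. By (14) and Jensen's inequality,

$$
\mathbb ED(\widetilde\rho\|T)\le s^{-1}\log(e^{s\delta'}+4/K)=\delta'+o(1).
$$

Moreover, $D(\widetilde\rho\|T)=O(K\Lambda)$ for every batch, because every transmitted vector has energy $O(K\Lambda)$.

Now draw $K^4$ independent batches, and let the key select uniformly among all their members. By convexity, Willie's relative entropy is at most the mean of the batch relative entropies. By Hoeffding's inequality, this mean exceeds $\delta$ with probability $e^{-\Omega(K^2/\Lambda^2)}$. There are at most $(L_{\rm start}+2)^N=e^{O(K\Lambda)}$ pairs $(m,\boldsymbol\nu)$, so one public list works for all of them. ∎

### B. Achievable key lengths

**Theorem 3 (Finite-key achievability).** *Good single-quadrature sequences exist with the following key lengths.*

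*(a) If $u_0<u<u_1$, then $\ell_K\le(F(u)+o(1))K\Lambda$.*

*(b) If $u>u_1$ and $\mathcal E_{\rm r}(u)\le1$, then $\ell_K\le K^{1-\mathcal E_{\rm r}(u)+o(1)}$. If $\mathcal E_{\rm r}(u)>1$, then $\ell_K=O(\Lambda)$.*

*(c) If $\kappa>\omega$ and $u$ is a sufficiently large constant, then $\ell_K=0$.*

*Proof.* In (a) and (b) it suffices to come arbitrarily close to the stated constant or exponent, and then to take a diagonal sequence.

(a) Take $s=\Lambda^{-2}$. For the type $(v_0,0)$, with $v_0$ slightly above $u_0$, equation (15) gives

$$
\|\widehat\rho\|_{1+s}^{1+s}=1+(1+o(1))\,s\omega v_0\Lambda .
$$

If $\kappa\le\omega$, use this type alone. Then $\ell_0\sim\omega v_0K\Lambda$, and we let $v_0\downarrow u_0$.

If $\kappa>\omega$, add a type $(v_1,R_1')$, with $v_1$ slightly above $u_1$ and $\omega v_1<R_1'<R(v_1)$. Since $\psi'(0)=\omega$, the right side of (16) is $1+o(1)$ for a small fixed $\theta$. By (13), this type has $\mathbb E\|\widehat\rho\|_{1+s}^{1+s}=1+o(s)$. If the first type has probability $\pi_0$, then

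$$
\ell_0=(\pi_0\omega v_0+o(1))K\Lambda.
$$

As $v_i\downarrow u_i$, the constraint $\bar v<u$ allows $\pi_0\to(u_1-u)/(u_1-u_0)$. The coefficient then tends to $F(u)$.

(b) Use one type, with $v$ slightly below $u$ and $R'$ slightly below $R(v)$. Let $\theta>0$ attain $\mathcal E_{\rm r}(u)$, and let $s$ be a small constant. For any fixed $\xi>0$, suitable choices in (13) and (16) give

$$
\ell_0=O(1+K^{1-\mathcal E_{\rm r}(u)+\xi}).
$$

Now apply Lemma 4.

(c) Choose $\theta\in(0,1/2]$ with $\psi(\theta)<\theta\kappa$. Since $R(v)/v\to\kappa$, some type has $\theta R'-v\psi(\theta)\ge6(1-\theta)$. This type does not depend on $A$.

Set all phases to zero. By (14), $\mathbb E\|\widehat\rho-\sigma_\phi\|_p^p\le4K^{-6}$. Markov's inequality and a union bound over the $O(K\Lambda^2)$ onsets give one sign table with $\|\widehat\rho-\sigma_\phi\|_p\le K^{-2}$ at every onset. Use this public table in every block, with independent private indices. By (15), each active block costs at most

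$$
\theta^{-1}\left(\frac{\psi(1/2)^2v^2}{AK}+K^{-2}\right).
$$

This is below $\delta/K$ when $A$ is large enough. Lemma 2 gives reliability. ∎

### C. Matching converse

**Theorem 4 (Key-length converse).** *Consider a good sequence of displacement codes.*

*(a) Necessarily $u\ge u_0$.*

*(b) If the codes are single-quadrature and $u<u_1$, then $H(S)\ge(F(u)-o(1))K\Lambda$.*

*(c) If the codes are single-quadrature and $\mathcal E(u)<1$, then $H(S)\ge K^{1-\mathcal E(u)-o(1)}$.*

*(d) If $\kappa>4\omega'$, then (b) holds for all displacement codes. So does (c), provided that $u>u_1$ and (12) holds at $v=u$.*

*Proof.* Fix all onsets at zero. Choose $m$ uniformly among the weight-$K$ messages, and choose $b$ uniformly among its active blocks. Let $X$ be the displacement in that block. Put $I=(m,S,b)$, and let $X_I$ have the conditional law of $X$ given $I$. We first establish three facts.

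*Energy.* At a given mean photon number, the product thermal state minimizes the relative entropy to $T$. Applying this to the $KL$ active modes of each message gives

$$
\mathbb E|X|^2\le Lg^{-1}\!\left(\frac\delta{KL}\right)=(u+o(1))\Lambda. \tag{18}
$$

*Detection.* Given the message, the key, and all displacements, the block errors are independent. Write their probabilities as $\epsilon_1,\dots,\epsilon_N$. The conditional success probability is at most $\exp(-\sum_j\epsilon_j)$, so $\sum_j\epsilon_j\to0$ in probability. The number of blocks with $\epsilon_j>1/K$ is at most $\min\{N,K\sum_j\epsilon_j\}$, and therefore has mean $o(K)$.

This controls misses in active blocks and false alarms in idle blocks. A block's false-alarm probability does not depend on $m$, and each block is at least as likely to be idle as active. Hence the expected number of active blocks with false-alarm probability above $1/K$ is also $o(K)$. We conclude that

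$$
\mathbb P(\mathcal A_{b,S}\text{ detects }X)\to1. \tag{19}
$$

*Leakage.* The Holevo information of a finite ensemble is at most the entropy of its label. Equivalently,

$$
\sum_ip_iD(\rho_i\|T)\le D\Big(\sum_ip_i\rho_i\Big\|T\Big)+H(p). \tag{20}
$$

Apply this to the key. Relative entropy to the product state $T$ is superadditive across blocks, so

$$
K\,\mathbb E\,\mathcal D(X_I)\le\delta+H(S). \tag{21}
$$

For any fixed $v>u$, equations (18) and (19) show that, with probability at least some constant $2c>0$, the vector $X$ is detected and satisfies $|X|^2\le v\Lambda$. With probability at least $c$ over $I$, this event then has conditional probability at least $c$. Lemma 1 forces $v\ge u_0$, which proves (a).

If also $\mathcal E(v)<1$, Theorem 2(b) and (21) give

$$
H(S)\ge K^{1-\mathcal E(v)-o(1)}-\delta.
$$

Letting $v\downarrow u$ proves (c).

For (b), put $V=|X|^2/\Lambda$, and fix a small $\xi>0$ and a large multiple $U$ of $\xi$. Let $\mathcal G$ be the event that $X$ is detected and $V\le U$. Split $\mathcal G$ into finitely many classes by placing $V$ in intervals of length $\xi$. Apply Theorem 2(a) within each class, given $I$, and combine the classes using (20). This yields

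$$
\begin{aligned}
\Lambda^{-1}\mathbb E\,\mathcal D(X_I)
&\ge\mathbb E[F(V+\xi)\mathbf 1_{\mathcal G}]-o(1)\\
&\ge F(u+\xi)-F(0)\,u/U-o(1).
\end{aligned}
$$

The second step uses (18), (19), and the fact that $F$ is affine and nonincreasing. Let $\xi\downarrow0$ and $U\to\infty$, and apply (21).

Part (d) follows in the same way from Theorem 2(c). ∎

Below, a formula for $\ell^*$ means that some good sequence attains it and that every good sequence obeys the corresponding lower bound.

**Corollary 1 (The three key regimes).** *For single-quadrature codes, the following statements hold.*

*(a) If $u_0<u<u_1$, then $\ell^*=(F(u)+o(1))K\log K$.*

*(b) Let $\kappa>\omega$, and define $u_2$ by $\mathcal E(u_2)=1$. If $u_1<u<u_2$ and $\theta_u\le1/2$, then*

$$
\ell^*=K^{1-\mathcal E(u)+o(1)}=n^{(1-\mathcal E(u))/2+o(1)}.
$$

*The condition on $\theta_u$ holds on a nonempty interval starting at $u_1$. If $\kappa\le9\omega$, it holds on all of $(u_1,u_2)$, and a key of length $O(\log n)$ suffices for $u>u_2$.*

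*(c) A good keyless sequence exists for some $u$ if and only if $\kappa>\omega$.*

*Proof.* We have $\mathcal E_{\rm r}(u)=\mathcal E(u)$ when $\theta_u\le1/2$, and $\theta_u\downarrow0$ as $u\downarrow u_1$. In view of Theorems 3 and 4, it remains to show that $\theta_{u_2}\le1/2$ when $\kappa\le9\omega$.

At $u_2$, equation (7) reads $u_2\psi'=(\sqrt{\kappa u_2}-1)^2$ and $u_2(\theta\psi'-\psi)=1$. Hence

$$
\sqrt\kappa=\sqrt{\psi'(\theta)}+\sqrt{\theta\psi'(\theta)-\psi(\theta)}\qquad\text{at }\theta=\theta_{u_2}.
$$

The right side increases strictly with $\theta$. At $\theta=1/2$,

$$
\psi'=4\omega\cosh^2\frac\beta4\ge4\omega,\qquad
\frac{\psi'}2-\psi=\omega\left(1+\cosh\frac\beta2-\frac{\sinh(\beta/2)}{\beta/2}\right)\ge\omega .
$$

The right side is thus already at least $3\sqrt\omega$ at $\theta=1/2$. ∎

## VI. Numerical Evaluation

We evaluate the formulas at the parameters simulated in [1]: $\eta=0.8$, $\bar n_W=1$, and $\kappa=16/15$. They give

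$$
\omega\approx0.1386,\quad \omega'\approx0.1545,\quad u_0=3.75,\quad u_1\approx4.95,\quad u_2\approx9.27.
$$

Since $4\omega'<\kappa<9\omega$, both Corollary 1(b) and Theorem 4(d) apply. By (4), the ratio $u_0/u$ is the fraction of the largest payload available at the same $\varrho$ and $\lambda$. The entries below are rounded.

| $u$ | Payload fraction | Minimum key, single-quadrature codes |
|---|---|---|
| $\downarrow3.75$ | $\uparrow1$ | $0.520\,K\log K$ |
| $4.50$ | $0.83$ | $0.196\,K\log K$ |
| $6.59$ | $0.57$ | $n^{0.41+o(1)}$ |
| $7.88$ | $0.48$ | $n^{0.25+o(1)}$ |
| above $u_2$ | below $0.405$ | $O(\log n)$ |

Condition (12) holds at $u=7.88$. Thus the first four rows are also optimal among all displacement codes. On this channel, giving up slightly more than half of the payload reduces the key from order $\sqrt n$ to about $n^{1/4}$.

## VII. Conclusion

For single-quadrature codes and an isotropic Gaussian receiver, the key order $\sqrt n$ of [1] cannot be improved when $\kappa\le\omega$ or when the payload is near its maximum. In these cases the key must exceed the message length by a logarithmic factor, and (5) gives the exact constant. When $\kappa>\omega$, the key can be removed at a constant-factor cost in payload. The transition passes through a continuum of power laws, because the key pays for the small leakages of many short blocks.

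Three questions remain. The first is whether (8) holds for every complex displacement law, which would remove the single-quadrature restriction entirely. The second is the exact exponent when $\theta_u>1/2$, where we have only the bounds given by $\mathcal E_{\rm r}$ and $\mathcal E$. The third is the effect of nonclassical transmitters, non-Gaussian receivers, and decisions that couple blocks, none of which is covered here.

## Appendix A: Proof of Theorem 1

Rotating the phase of each mode, we may take a single-quadrature $X$ to be real. It suffices to treat finitely supported $X$. Indeed, under increasingly fine quantization, $f_X$ converges by dominated convergence, and $\mathcal D(X)$ converges because the von Neumann entropy $\mathsf S$ is continuous at bounded energy [23].

Put $E=\mathbb E|X|^2$. For $\bar n,\gamma>0$, define

$$
\varsigma_x=\mathsf D(\sqrt\gamma x)\tau_{\bar n}^{\otimes d}\mathsf D(\sqrt\gamma x)^\dagger,\qquad \rho=\mathbb E\varsigma_X,
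$$

$$
\chi(\bar n,\gamma)=\mathsf S(\rho)-d\,\mathsf S(\tau_{\bar n})=\gamma E\log(1+1/\bar n)-D(\rho\|\tau_{\bar n}^{\otimes d}). \tag{22}
$$

Let $\omega_*=\omega$ for real $X$, and $\omega_*=\omega'$ in general. We must show that

$$
\chi(\bar n_W,a_W)\le\omega_*E-f_X(\omega_*).
$$

### 1) Entropy derivatives

Let $a_t$ be the annihilation operators and $\hat n$ the total number operator. Define

$$
\mathcal L_-\rho=\sum_t\big(a_t\rho a_t^\dagger-\tfrac12\{a_t^\dagger a_t,\rho\}\big),
$$

and define $\mathcal L_+$ by exchanging $a_t$ and $a_t^\dagger$. The additive-noise and thermal-attenuator evolutions give

$$
\partial_{\bar n}\rho=(\mathcal L_-+\mathcal L_+)\rho,\qquad
\gamma\partial_\gamma\rho=-\big((\bar n+1)\mathcal L_-+\bar n\mathcal L_+\big)\rho .
$$

The state $\rho$ dominates a positive multiple of one $\varsigma_x$. Operator monotonicity of the logarithm therefore gives $0\le-\log\rho\le C(1+\hat n)$ as quadratic forms. For the state $\rho'$ at nearby parameters,

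$$
\mathsf S(\rho')-\mathsf S(\rho)=-\operatorname{Tr}[(\rho'-\rho)\log\rho]-D(\rho'\|\rho).
$$

By joint convexity, the last term is of second order in the parameter increments. The Fock matrix elements of $\rho$ and of its parameter derivatives decay exponentially. Hence $\partial\mathsf S(\rho)=-\operatorname{Tr}[(\partial\rho)\log\rho]$.

Diagonalize $\rho=\sum_ip_i|i\rangle\langle i|$, where every $p_i>0$, and put

$$
c_{ij}=\sum_t|\langle i|a_t|j\rangle|^2,\qquad q_{ij}=p_i-p_j,\qquad w_{ij}=(\bar n+1)p_j-\bar np_i .
$$

The commutation relations and the mean photon number give $\sum c_{ij}q_{ij}=d$ and $\sum c_{ij}w_{ij}=\gamma E$. Therefore

$$
\gamma\partial_\gamma\chi=\sum c_{ij}w_{ij}\log\frac{p_i}{p_j},\qquad
\partial_{\bar n}\chi=\sum c_{ij}q_{ij}\Big[\log\frac{p_i}{p_j}-\log\Big(1+\frac1{\bar n}\Big)\Big].
$$

These sums converge absolutely, by the bound on $-\log\rho$ and the finiteness of $\operatorname{Tr}\rho\hat n^2$.

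For $0<y<1$, let

$$
m_{ij}(y)=yp_i+(1-y)p_j=w_{ij}+(\bar n+y)q_{ij},
$$

$$
\Delta(y)=\gamma E-\sum\frac{c_{ij}w_{ij}^2}{m_{ij}(y)}=(\bar n+y)\sum\frac{c_{ij}w_{ij}q_{ij}}{m_{ij}(y)} .
$$

Substituting $\log(p_i/p_j)=\int_0^1q_{ij}\,dy/m_{ij}(y)$ and $\log(1+1/\bar n)=\int_0^1dy/(\bar n+y)$ gives

$$
\gamma\partial_\gamma\chi=\int_0^1\frac{\Delta(y)}{\bar n+y}\,dy,\qquad
\partial_{\bar n}\chi=-\int_0^1\frac{\Delta(y)}{(\bar n+y)^2}\,dy. \tag{23}
$$

### 2) Properties of $\Delta$

The function $\Delta$ is concave, because each $1/m_{ij}$ is convex. Displacing the identity $(\bar n+1)a\tau_{\bar n}=\bar n\tau_{\bar n}a$ and averaging gives

$$
\Omega_t:=(\bar n+1)a_t\rho-\bar n\rho a_t=\sqrt\gamma\,\mathbb E[X_t\varsigma_X].
$$

Also, $c_{ij}w_{ij}^2=\sum_t|\langle i|\Omega_t|j\rangle|^2$. For real $X$, each $\Omega_t$ is self-adjoint. This array is then symmetric in $(i,j)$, so $\Delta(y)=\Delta(1-y)$.

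For every $X$ we have $\Delta\ge0$. To prove this, let $O$ have finitely many nonzero entries in the eigenbasis of $\rho$. The quantity $|\operatorname{Tr}\varsigma_xO^\dagger|^2$ is bounded by both $\operatorname{Tr}\varsigma_xOO^\dagger$ and $\operatorname{Tr}\varsigma_xO^\dagger O$. Cauchy–Schwarz thus gives

$$
|\operatorname{Tr}O^\dagger\Omega_t|^2\le\gamma\,\mathbb E|X_t|^2\sum m_{ij}(y)|O_{ij}|^2.
$$

Take $O$ to be increasing finite truncations of the matrix $\langle i|\Omega_t|j\rangle/m_{ij}(y)$. This shows that $\sum_{ij}|\langle i|\Omega_t|j\rangle|^2/m_{ij}(y)\le\gamma\,\mathbb E|X_t|^2$. Summing over $t$ proves the claim.

### 3) Heating the channel

Let $\varphi(y)=1$ in the real case and $\varphi(y)=2(1-y)$ in the general case. Follow the path

$$
\gamma(\bar n)=\omega_*\Big/\int_0^1\frac{\varphi(y)}{\bar n+y}\,dy,
$$

which satisfies $\gamma(\bar n_W)=a_W$. By (23), along this path,

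$$
\frac{d\chi}{d\bar n}=\frac{\int\varphi\,(\bar n+y)^{-2}\,dy}{\int\varphi\,(\bar n+y)^{-1}\,dy}\int\frac{\Delta}{\bar n+y}\,dy-\int\frac{\Delta}{(\bar n+y)^2}\,dy. \tag{24}
$$

We show that (24) is nonnegative. In both cases we use the fact that a nondecreasing function and a nonincreasing function have nonpositive covariance.

In the general case, concavity and nonnegativity of $\Delta$ make $\Delta/\varphi$ nondecreasing. Apply the covariance inequality to $\Delta/\varphi$ and $1/(\bar n+y)$, under the probability measure proportional to $\varphi(y)\,dy/(\bar n+y)$.

In the real case, fold the integrals onto $(0,1/2]$, where the symmetric concave function $\Delta$ is nondecreasing. With $z=(\bar n+y)(\bar n+1-y)$, the folded weights are

$$
k_1=\frac{2\bar n+1}{z},\qquad k_2=\frac{(2\bar n+1)^2-2z}{z^2}.
$$

Since $z$ increases on this interval, $k_2/k_1$ decreases. Apply the covariance inequality to $\Delta$ and $k_2/k_1$, under the measure proportional to $k_1\,dy$.

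Finally, heterodyne detection and data processing give $D(\rho\|\tau_{\bar n}^{\otimes d})\ge f_X(\gamma/(\bar n+1))$. For every $\bar n\ge\bar n_W$, equation (22) now yields

$$
\chi(\bar n_W,a_W)\le\gamma(\bar n)E\log(1+1/\bar n)-f_X\!\left(\frac{\gamma(\bar n)}{\bar n+1}\right).
$$

As $\bar n\to\infty$, we have $\gamma(\bar n)/\bar n\to\omega_*$. The right side tends to $\omega_*E-f_X(\omega_*)$. ∎

## Appendix B: Deferred Proofs for the One-Block Converse

### 1) Proof of Lemma 1

Let $W$ be a standard Brownian motion in $\mathbb R^{2d}$, independent of $X$. Define

$$
Y_t=\sqrt2\,tX+W_t,\qquad m_t=\mathbb E[X\mid Y_s,\ s\le t],\qquad U_t=\int_0^t|m_s|^2ds .
$$

The innovation $\widetilde W_t=Y_t-\sqrt2\int_0^tm_s\,ds$ is a Brownian motion in the filtration of $Y$ [24]. Duncan's identity [17] states that $I(X;Y_t)=\int_0^t\mathbb E|X-m_s|^2ds$. Equivalently, $f_X(t)=\mathbb EU_t$. Since $m_t$ is a martingale with $|m_t|^2\le v\Lambda$, the function $f_X$ is convex and nondecreasing, with slope at most $v\Lambda$.

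Write $O_{\mathbb P}$ for boundedness in probability. We have

$$
\sqrt2\int_0^t\langle m_s,X-m_s\rangle ds=\int_0^t\langle m_s,d\widetilde W_s\rangle-\int_0^t\langle m_s,dW_s\rangle=O_{\mathbb P}(\sqrt\Lambda), \tag{25}
$$

because each stochastic integral has second moment at most $tv\Lambda$.

**Claim.** Fix $0<t\le\kappa$, $0\le\zeta\le1$, and $j\ge0$. Put $k=\sqrt{\kappa/t}$. If

$$
e_0:=\zeta^2j<1,\qquad e_1:=(k-1)^2(tv-j)+(k-\zeta)^2j<1, \tag{26}
$$

then $\mathbb P(U_t\le j\Lambda)\to0$.

To prove the claim, define the drifts

$$
h^0_s=\zeta m_s,\qquad h^1_s=-(k-1)X-(1-\zeta)m_s.
$$

A single random vector then has the two representations

$$
\widetilde Y=\frac{\widetilde W_t+\sqrt2\int_0^th^0_s\,ds}{\sqrt t}
=\sqrt{2\kappa}\,X+\frac{W_t+\sqrt2\int_0^th^1_s\,ds}{\sqrt t}.
$$

Both drifts are bounded. Girsanov's theorem [24] therefore applies to the densities

$$
\begin{aligned}
Q_0&=\exp\Big(-\sqrt2\int_0^t\langle h^0_s,d\widetilde W_s\rangle-\int_0^t|h^0_s|^2ds\Big),\\
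Q_1&=\exp\Big(-\sqrt2\int_0^t\langle h^1_s,dW_s\rangle-\int_0^t|h^1_s|^2ds\Big).
\end{aligned}
$$

Under $Q_0\,d\mathbb P$, the vector $\widetilde Y$ is standard normal. Under $Q_1\,d\mathbb P$, and given $X$, it has Bob's active law. Admissibility gives

$$
\mathbb E[Q_0\mathbf 1\{\widetilde Y\in\mathcal A\}]+\mathbb E[Q_1\mathbf 1\{\widetilde Y\notin\mathcal A\}]\le2/K.
$$

In particular, $\mathbb E\min\{Q_0,Q_1\}\le2/K$.

On the event $U_t\le j\Lambda$, equation (25) gives $\int_0^t|h^i_s|^2ds\le e_i\Lambda+O_{\mathbb P}(\sqrt\Lambda)$ for $i=0,1$. The stochastic integrals in $Q_0$ and $Q_1$ are also $O_{\mathbb P}(\sqrt\Lambda)$. Thus, apart from a set of vanishing probability, this event implies

$$
\min\{Q_0,Q_1\}\ge K^{-\max\{e_0,e_1\}-o(1)}.
$$

The claim follows from Markov's inequality.

*Feasibility, and (11) for $\kappa\le\omega$.* Take $t=\kappa$ and $\zeta=1/2$, so that $e_0=e_1=j/4$. The claim gives $f_X(\kappa)\ge(4-o(1))\Lambda$. Since $f_X(\kappa)\le\kappa v\Lambda$, we must have $v\ge u_0$. If $\kappa\le\omega$, convexity gives $f_X(\omega)\ge(\omega/\kappa)f_X(\kappa)$, which proves (11).

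*Proof of (10).* Put $t_*=(R(v)+1)/v=(\sqrt\kappa-v^{-1/2})^2$. For $t_*<t\le\kappa$ and $\zeta=1$, we have $e_0=j$ and $e_1=(\sqrt\kappa-\sqrt t)^2v<1$. Hence $f_X(t)\ge(1-o(1))\Lambda$. Let $t\downarrow t_*$, and use monotonicity and the slope bound to obtain (10).

*Proof of (11) for $\kappa>\omega$.* We may assume $v<u_1$. Fix $0\le j<F(v)$, and put

$$
c=\omega/\kappa,\qquad V=\kappa v,\qquad V_1=j/c,\qquad V_2=V-V_1.
$$

Then $V_1<4\le V$. The inequality $j<F(v)$ is equivalent to

$$
e:=\tfrac14\big[V_1+(1-c)^2V_2\big]<1.
$$

It suffices to show that $\mathbb P(U_\omega\le j\Lambda)\to0$.

Suppose first that $cV_1\le(1-\sqrt c)^2V$. Then $y=(1+cV_2/V)/2$ lies in $[\sqrt c,1]$. Take $t=\kappa y^2$ and $\zeta=1$. The event $U_\omega\le j\Lambda$ implies $U_t\le j'\Lambda$, where

$$
j'=j+(t-\omega)v=y^2V-cV_2.
$$

With $j'$ in place of $j$ in (26), convexity of the square gives

$$
e_0=e_1=\frac V4\Big(1-\frac{cV_2}V\Big)^2\le e.
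$$

Suppose instead that $cV_1>(1-\sqrt c)^2V$. Take $t=\omega$ and $\zeta=z/\sqrt c$, with $0\le z\le\sqrt c$. Then

$$
e_0=z^2V_1,\qquad e_1=(1-z)^2V_1+(1-\sqrt c)^2V_2 .
$$

We have $e_0<e_1$ at $z=0$ and $e_0>e_1$ at $z=\sqrt c$. Choose $z$ so that they are equal. Since $4z\le(1+\sqrt c)^2$, their common value satisfies

$$
(1-z)e_0+ze_1=z(1-z)V_1+z(1-\sqrt c)^2V_2\le e.
$$

The claim applies in both cases. ∎

### 2) Photon-count estimates

Normal ordering gives, for one mode and any $r\in(0,1)$,

$$
\mathsf D(\alpha)r^{\hat n}\mathsf D(\alpha)^\dagger=e^{-(1-r)|\alpha|^2}e^{(1-r)\alpha a^\dagger}r^{\hat n}e^{(1-r)\bar\alpha a}. \tag{27}
$$

Consequently, a displacement of energy $E$ gives Willie the photon-count law

$$
p_E(k)=\sum_{j=0}^k\frac{e^{-\mu}\mu^j}{j!}\binom kj(1-r)^{j+1}r^{k-j},\qquad \mu=(1-r)a_WE. \tag{28}
$$

Its mean is $\bar n_W+a_WE$, and its variance is $O(1+E)$.

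Fix $\theta\in(0,1)$ and put $q=\psi'(\theta)/\omega$. If $E=(v+o(1))\Lambda$ and $k=(qa_Wv+o(1))\Lambda$, then

$$
p_E(k)\ge K^{-v[\theta\psi'(\theta)-\psi(\theta)]-o(1)}. \tag{29}
$$

To verify this, let $r'=r^{1-\theta}$ and $\mu'=\mu(1-r)r^{-\theta}/(1-r')$. Let $p'$ be the law (28) with parameters $(r',\mu')$. Term-by-term comparison gives

$$
e^{\theta\beta k}p_E(k)=\frac{1-r}{1-r'}\,e^{\psi(\theta)E}\,p'(k).
$$

Here $\mu'/(1-r')=qa_WE$, so $\mu'=(1-r')k+o(\Lambda)$. By Stirling's formula, the term $j=\lfloor\mu'\rfloor$ of $p'(k)$ is $e^{-o(\Lambda)}$. This proves (29).

### 3) Proof of Theorem 2(b) and its extension

We find a test for an amplified signal, and then bound the probability that the true signal passes that test.

*Reduction to one energy.* Condition further on the most likely unit interval for $|X|^2$, and call the resulting vector $X'$. The conditioning event has probability $K^{-o(1)}$. It suffices to prove the bound along some subsequence of any given sequence of laws. We may therefore assume that $|X'|^2=(v'+o(1))\Lambda$ uniformly, with $v'\le v$. Lemma 1 gives $v'\ge u_0$.

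Choose $\theta>\theta_{v'}$ close enough to $\theta_{v'}$ that

$$
e_\theta:=v'[\theta\psi'(\theta)-\psi(\theta)]<1.
$$

Put $q=\psi'(\theta)/\omega$. Then $q\omega v'-R(v')-e_\theta=v'\Psi(\theta)-R(v')>0$. We can thus fix $h$ with

$$
e_\theta<h<\min\{1,\,q\omega v'-R(v')\}.
$$

Apply (8) to $\sqrt qX'$. Then apply (10) at $t=q\omega$, with an energy bound arbitrarily close to $v'$. For some $\xi>0$ and all large $K$, this gives

$$
\mathcal D(\sqrt qX')\ge(h+2\xi)\Lambda. \tag{30}
$$

*A number-preserving test.* Let $\mathcal P$ average over a common phase rotation of all modes. Put $\rho=\mathbb E\rho_{\sqrt qX'}$ and $\sigma=\mathcal P\rho$. Since $T$ is invariant,

$$
D(\rho\|T)=D(\rho\|\sigma)+D(\sigma\|T).
$$

By joint convexity, $D(\rho\|\sigma)$ is at most the supremum of $D(\rho_{\sqrt qx}\|\mathcal P\rho_{\sqrt qx})$ over the values $x$ of $X'$. A passive unitary moves $x$ into one mode. Each such divergence is therefore at most the entropy of one photon count of mean $O(\Lambda)$, which is $O(\log\Lambda)$. Hence $D(\sigma\|T)\ge(h+\xi)\Lambda$ for large $K$.

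The states $\sigma$ and $T$ commute. Let $\Pi$ project onto the subspace where $\sigma\ge K^hT$. Then $\Pi$ commutes with the total photon number, and

$$
\operatorname{Tr}\Pi T\le K^{-h}. \tag{31}
$$

The first identity in (15) and the triangle inequality give $\operatorname{Tr}\sigma^2T^{-1}=\|\sigma\|_2^2\le K^C$ for a constant $C$. With $w=\operatorname{Tr}\Pi\sigma$, Jensen's inequality gives

$$
D(\sigma\|T)\le h\Lambda+w\log(K^C/w).
$$

Thus $w$ is bounded away from zero.

*Returning to the true amplitude.* Let $\Theta_{x,k}$ be the state with $k$ photons in the mode spanned by $x$ and with $\tau_{\bar n_W}$ in each orthogonal mode. Then

$$
\mathcal P\rho_x=\sum_kp_{|x|^2}(k)\Theta_{x,k},\qquad
\mathcal P\rho_{\sqrt qx}=\sum_kp_{q|x|^2}(k)\Theta_{x,k}.
$$

By Chebyshev's inequality, the second mixture puts mass $1-o(1)$ on counts $k=(qa_Wv'+o(1))\Lambda$. Applying (29) to those counts gives

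$$
\operatorname{Tr}\Pi\rho_x\ge K^{-e_\theta-o(1)}\big(\operatorname{Tr}\Pi\rho_{\sqrt qx}-o(1)\big).
$$

Average over $X'$ and include the probability of the conditioning event. This yields

$$
w_1:=\operatorname{Tr}[\Pi\,\mathbb E\rho_X]\ge K^{-e_\theta-o(1)}.
$$

By (31), data processing, and $h>e_\theta$, for large $K$ we have

$$
\mathcal D(X)\ge w_1\log(w_1K^h)-w_1\ge w_1.
$$

As $\theta\downarrow\theta_{v'}$, equation (7) gives $e_\theta\to\mathcal E(v')\le\mathcal E(v)$. This proves (b).

*Arbitrary complex displacements.* The single-quadrature hypothesis was used only to obtain (30). Equations (9) and (10) give the same bound whenever $q\omega'v'<R(v')+1$. We check this for $\theta$ close to $\theta_{v'}$.

If $v'\le u_1$, then $q\to1$, and the condition follows from $\omega'<\kappa/4$. If $v'>u_1$, then $q\omega v'\to R(v')+\mathcal E(v')$ by (7), and the limiting condition is (12) at $v'$. It holds because the left side of (12) is increasing. ∎

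## Appendix C: Proof of Lemma 3

### 1) Conditional states

Use (27) and the relation $T^{-\theta/2}a_t^\dagger T^{\theta/2}=r^{-\theta/2}a_t^\dagger$. Then apply (27) again with $r^{1-\theta}$ in place of $r$. The result is

$$
T^{-\theta/2}\rho_xT^{-\theta/2}=e^{\psi(\theta)|x|^2}\,\mathsf D(c_\theta x)\,T^{1-\theta}\,\mathsf D(c_\theta x)^\dagger,
$$

where $c_\theta=\sqrt{a_W}(1-r)r^{-\theta/2}/(1-r^{1-\theta})$. The operator $T^{1-\theta}$ has Schatten $p$-norm one, which proves the first identity in (15).

At $\theta=1/2$, the overlap of two displaced copies of $T^{1/2}$ has the form $e^{-C|x-x'|^2}$. The weighted inner product of $\rho_x$ and $\rho_{x'}$ equals one when $x'=0$, so $C=\psi(1/2)$. That inner product is therefore $\exp(2\psi(1/2)\operatorname{Re}\langle x,x'\rangle)$. Averaging over independent signs gives

$$
\|\sigma_\phi\|_2^2=\cosh^L\!\big(2\psi(1/2)v\Lambda/L\big)\le\exp\!\big(2\psi(1/2)^2v^2\Lambda^2/L\big).
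$$

Monotonicity of $\widetilde D_p$ gives $\|\sigma_\phi\|_p\le\|\sigma_\phi\|_2$, which completes (15). Applying (14) with $O=\sigma_\phi$, conditionally on the phases, proves (16).

### 2) The averaged state

Put $\varepsilon_i=v_i\Lambda/L$. After averaging over the phases, a block of type $i$ is diagonal in the Fock basis, with independent counts of law $p_{\varepsilon_i}$. By (28), the one-mode likelihood ratio to the innocent law $p_0$ is

$$
e^{-\mu_i}\sum_j\binom kj\frac{(\mu_i/\bar n_W)^j}{j!}=1+\mu_i\Big(\frac k{\bar n_W}-1\Big)+O\big(\mu_i^2(1+k)^2e^{\mu_ik/\bar n_W}\big),
$$

where $\mu_i=(1-r)a_W\varepsilon_i$. The remainder is $O(\varepsilon_i^2)$ in $L^4(p_0)$, and the linear term has variance $2c_W\varepsilon_i^2$.

Let $Q_i$ be the $L$-mode likelihood ratio, and let $Q=\sum_i\pi_iQ_i$. Write $\mathbb E_0$ for expectation under $T$. Since $c_W\Lambda^2/L\sim\delta/(u^2K)$,

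$$
\mathbb E_0Q_iQ_j=1+\frac{2\delta v_iv_j}{u^2K}+o(1/K),
$$

$$
\mathbb E_0Q_i^l=1+\binom l2\frac{2\delta v_i^2}{u^2K}+o(1/K),\qquad l=1,\dots,4.
$$

The first identity gives

$$
\mathbb E_0(Q-1)^2=\frac{2\delta\bar v^2}{u^2K}+o(1/K).
$$

In $\mathbb E_0(Q_i-1)^4$, the terms of order $1/K$ cancel because $6-12+6=0$. Convexity then gives $\mathbb E_0(Q-1)^4=o(1/K)$, and Cauchy–Schwarz gives $\mathbb E_0|Q-1|^3=o(1/K)$.

For $Q\ge0$ and $0<s\le1$, Taylor's formula reads

$$
Q^{1+s}=1+(1+s)(Q-1)+s(1+s)(Q-1)^2\int_0^1(1-y)\big(1+y(Q-1)\big)^{s-1}dy.
$$

For $Q\ge1$, the integral is at most $1/2$. For $Q<1$, replacing the exponent $s-1$ by $-1$ bounds it by $1/2+(1-Q)/2$. Hence

$$
\mathbb E_0Q^{1+s}\le1+s(1+s)\Big(\frac{\bar v^2}{u^2}+o(1)\Big)\frac\delta K,
$$

uniformly in $s$. Taking $s^{-1}\log$ proves (17). ∎

## References

[1] Q. Qian and Y. Qian, "Covert block-activity information transmission over thermal-loss bosonic channels: Latency–payload limits and finite-key achievability," arXiv:2606.18666, 2026.

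[2] B. A. Bash *et al.*, "Quantum-secure covert communication on bosonic channels," *Nat. Commun.*, vol. 6, 2015.

[3] M. S. Bullock, C. N. Gagatsos, S. Guha, and B. A. Bash, "Fundamental limits of quantum-secure covert communication over bosonic channels," *IEEE J. Sel. Areas Commun.*, vol. 38, 2020.

[4] P. H. Che, M. Bakshi, and S. Jaggi, "Reliable deniable communication: Hiding messages in noise," in *Proc. IEEE ISIT*, 2013.

[5] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[6] M. S. Bullock *et al.*, "Fundamental limits of covert communication over classical-quantum channels," *IEEE Trans. Inf. Theory*, vol. 71, 2025.

[7] O. Kimelfeld, B. A. Bash, and U. Pereg, "Covert entanglement generation and secrecy," arXiv:2503.21002, 2025.

[8] S.-Y. Wang, K. S. K. Arumugam, and M. R. Bloch, "Bounds on covert capacity with sub-exponential random slot selection," arXiv:2409.07777, 2024.

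[9] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[10] M. Bastani Parizi, E. Telatar, and N. Merhav, "Exact random coding secrecy exponents for the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[11] L. Yu and V. Y. F. Tan, "Rényi resolvability and its applications to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[12] H.-C. Cheng and L. Gao, "Error exponent and strong converse for quantum soft covering," arXiv:2202.10995, 2022.

[13] X. He and S. S. Pradhan, "Quantum soft covering with relative entropy criterion," arXiv:2402.11112, 2024.

[14] R. König and G. Smith, "The entropy power inequality for quantum systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[15] A. Lesniewski and M. B. Ruskai, "Monotone Riemannian metrics and relative entropy on noncommutative probability spaces," *J. Math. Phys.*, vol. 40, 1999.

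[16] OpenAI, "The entropy photon-number inequality," preprint, github.com/openai/math, 2026.

[17] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, 1970.

[18] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.

[19] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 44, 1978.

[20] C. A. McCarthy, "$c_p$," *Israel J. Math.*, vol. 5, 1967.

[21] M. Berta, V. B. Scholz, and M. Tomamichel, "Rényi divergences as weighted non-commutative vector-valued $L_p$-spaces," *Ann. Henri Poincaré*, vol. 19, 2018.

[22] A. Jenčová, "Rényi relative entropies and noncommutative $L_p$-spaces," *Ann. Henri Poincaré*, vol. 19, 2018.

[23] A. Winter, "Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints," *Commun. Math. Phys.*, vol. 347, 2016.

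[24] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. Springer, 2001.
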